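# Exact sample exponents for chance-constrained games under normal mean-variance mixtures with unknown bounded mixing laws

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an $n$ player concave game with linear joint chance constraints at risk level $\varepsilon$, whose rows are independent normal mean-variance mixtures. Nguyen, Lisser and Singh proved, under complete information, that a Nash equilibrium exists for small $\varepsilon$ when each mixing variable lies in an interval $[w_l,w_u]\subset(0,\infty)$. We determine the cost of replacing knowledge of the mixing laws by observations, all other data being known. Suppose that $w_u/w_l=\kappa$ for every row, that the zero strategy is strictly safe, and that some player has a smooth payoff and a first-order incentive to leave it. We seek a feasible profile giving each player a fraction $\rho\in(\kappa^{-1/2},1)$ of the best response gain. As $\varepsilon\to0$, in the worst case over the mixing laws, $\varepsilon^{-\theta(\kappa,\rho)+o(1)}$ observations are necessary and sufficient. The exponent equals $(\kappa-\rho^{-2})/(\kappa-1)$ for $\kappa\ge2$ and is given by elliptic integrals for $\kappa<2$. Its limit as $\rho\to1$ is less than one exactly when $\kappa<2$.

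*Keywords:* Chance-constrained game, Normal mean-variance mixture, Nash equilibrium, Minimax lower bound

*MSC:* 90C15, 91A10, 62C20

## 1. Introduction

The existence theorem of Nash (1950) concerns games whose data are deterministic and known to all players. Chance-constrained games (CCGs) allow random data in the payoffs (Singh et al., 2016) or in the constraints (Peng et al., 2018). In the second case, existence rests on the convexity of the feasible sets at small risk levels (Henrion and Strugarek, 2008; van Ackooij and Malick, 2019). Nguyen et al. (2023) proved convexity and existence for independent normal mean-variance mixture rows with bounded mixing variables. Their threshold depends on a mixing law only through the endpoints of its support. The equilibrium, however, depends on the whole law, which their complete information assumption gives to the players. Since the mixing variable is not observed, it is natural to ask how far this assumption can be relaxed.

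The standard guarantees for scenario and sample approximation methods need a number of observations at least proportional to $1/\varepsilon$, where $\varepsilon$ is the risk level (Calafiore and Campi, 2006; Luedtke and Ahmed, 2008). Tail regularity permits extrapolation beyond the sample (de Valk, 2016; Deo and Murthy, 2025). In particular, Choi et al. (2026) obtain feasible decisions from polynomially fewer observations. Their guarantee is for a fixed distribution and holds below an unspecified risk threshold. We know of no result giving the optimal sample size for a guarantee that is uniform over the mixing laws of Nguyen et al. (2023).

In this paper, we find the exact exponent of this sample size as $\varepsilon\to0$, when only the mixing laws are unknown. The lower bound holds for all methods and for every game satisfying Assumptions 1 and 2 below. These ask mainly that the zero strategy be safe and that one player want to leave it. The exponent depends only on the required accuracy and on the ratio $\kappa$ of the endpoints of the support. For $\kappa\ge2$, attaining the prescribed risk within a constant factor needs $\varepsilon^{-1+o(1)}$ observations, so the mixture structure gives no polynomial saving. For $\kappa<2$ it gives a saving, which we compute.

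The proofs build on several known ideas. Reducing estimation to a Hellinger modulus of continuity goes back to Le Cam (1973) and Donoho and Liu (1991). Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. The variance ratio $2$ appears in the detection problem of Cai et al. (2011), and our example for $\kappa\ge2$ is a sparse mixture of their type. Green potentials in a linear external field come from rational approximation of the exponential (Gonchar and Rakhmanov, 1989; Magnus and Meinguet, 2024). The closest analytic result we know is that of Brown and Grabovsky (2024) on extrapolating completely monotone functions.

Section 2 describes the model and defines the exponent. Section 3 proves the matching bounds. Section 4 applies them to two competing firms, and Section 5 concludes.

## 2. The Game Model and Basic Concepts

### 2.1. Game Model

Let $H=\{1,\dots,n\}$ be the set of players. Player $i$ has a convex compact strategy set $S^i\subset\mathbb R^{d_i}$ and a payoff function $p_i$ on $\prod_jS^j$. A strategy $x^i$ must satisfy

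$$\mathbb P\big((V^{i,k})^\top x^i\le D^{i,k},\ k=1,\dots,K_i\big)\ge1-\varepsilon. \tag{1}$$

The rows $V^{i,k}$ are independent, and each has the form

$$V=\mu+\gamma W+\sqrt W\,\Sigma^{1/2}Z.$$

Here $\Sigma$ is positive definite, $Z$ is a standard Gaussian vector, and $W$ is independent of $Z$. All parameters may depend on $(i,k)$. The law of $W$ is *admissible* if it has a density which is positive on $(w_l,w_u)$ and zero elsewhere, where $0<w_l<w_u<\infty$. For a family $\boldsymbol\nu$ of admissible laws, let $S^i_{\boldsymbol\nu}(\varepsilon)$ be the set of $x^i\in S^i$ satisfying (1).

The players know everything except $\boldsymbol\nu$. They share $N$ observations of each row, all mutually independent.

**Assumption 1.** For all $i$ and $k$: (i) $p_i$ is continuous, and concave in $x^i$; (ii) $0\in S^i$ and $D^{i,k}>0$; (iii) $w_u^{i,k}/w_l^{i,k}\le\kappa$.

Condition (ii) keeps the game feasible at every risk level.

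### 2.2. Basic Concepts

**Definition 1.** Let $x^i\in S^i_{\boldsymbol\nu}(\varepsilon)$ for all $i$, and let $\rho,\lambda\in(0,1)$. The profile $x$ is a *$\rho$-equilibrium* if

$$p_i(x)-p_i(0,x^{-i})\ge\rho\,\big[p_i(y,x^{-i})-p_i(0,x^{-i})\big],\qquad\forall i\in H,\ y\in S^i_{\boldsymbol\nu}(\varepsilon).$$

It is a *$\lambda$-calibrated equilibrium* if $p_i(x)\ge p_i(y,x^{-i})$ for all $i\in H$ and $y\in S^i_{\boldsymbol\nu}(\lambda\varepsilon)$.

**Definition 2.** $N_\rho(\varepsilon)$ is the least $N\ge0$ for which some rule, possibly randomized, returns a $\rho$-equilibrium with probability at least $2/3$ under every admissible $\boldsymbol\nu$. The number $N^{\rm cal}_\lambda(\varepsilon)$ is defined likewise for $\lambda$-calibrated equilibria.

**Definition 3.** For $\kappa>1$ and $\kappa^{-1/2}<\rho\le1$, put

$$a=\frac2\kappa-1,\qquad c=(1+a)(\rho^{-2}-1)\in[0,1-a).$$

If $\kappa\ge2$, let $I=c/(1-a)$. If $\kappa<2$, define $\ell\in[a,1)$ and $I$ by

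$$\int_a^\ell\sqrt{\frac{\ell^2-s^2}{1-s^2}}\,ds=c,\qquad I=\int_0^\ell\sqrt{\frac{\ell^2-s^2}{1-s^2}}\,ds. \tag{2}$$

The *sample exponent* is $\theta=\theta(\kappa,\rho)=1-I$.

As $\ell$ runs from $a$ to $1$, the first integral in (2) increases strictly and continuously from $0$ to $1-a$. Hence $\theta\in(0,1]$ is well defined and continuous in $\rho$. With $\mathbf K$ and $\mathbf E$ the complete elliptic integrals of modulus $\ell$,

$$\theta=\frac{\kappa-\rho^{-2}}{\kappa-1}\quad(\kappa\ge2),\qquad\theta=1-\mathbf E(\ell)+(1-\ell^2)\mathbf K(\ell)\quad(\kappa<2).$$

For $\kappa<2$ and $\rho=1$ we have $\ell=a>0$. Thus $\theta(\kappa,1)<1$ if and only if $\kappa<2$.

## 3. Sample Complexity of Nash Equilibrium

Assumption 1 holds throughout, and $L=\log(1/\varepsilon)$ is large. Constants $C$ and asymptotic terms may depend on the known data and on fixed accuracy parameters. They never depend on the mixing laws.

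Fix a row of dimension $d$ and drop its indices. Replacing $(W,\gamma,\Sigma)$ by $(W/w_l,w_l\gamma,w_l\Sigma)$, we may assume $W\in[1,\kappa]$. Let $\nu$ be the law of $s=2/W-1\in[a,1]$. Put $b=\Sigma^{-1/2}\gamma$ and $X=\Sigma^{-1/2}(V-\mu)$. With respect to $M(dz)=(2\pi)^{-d/2}e^{b^\top z}dz$, the vector $X$ has density $F_\nu(|z|^2/4)$, where

$$F_\nu(t)=\int e^{-(1+s)t}\chi(s)\,\nu(ds),\qquad\chi(s)=w^{-d/2}e^{-|b|^2w/2},\quad w=\frac2{1+s}.$$

Note that $1/C\le\chi\le1$.

Let $\mathcal L$ be the set of functions $F(t)=\int e^{-(1+s)t}m_F(ds)$, where $m_F$ is a nonzero finite positive measure on $[a,1]$. Every $F\in\mathcal L$ satisfies

$$e^{-2(t'-t)}F(t)\le F(t')\le e^{-(1+a)(t'-t)}F(t),\qquad0\le t\le t'. \tag{3}$$

For nonnegative functions we write $\Delta(F,G)^2=\int_0^\infty(\sqrt F-\sqrt G)^2dt$. Polar coordinates give, for $t\ge1$,

$$M(|z|^2\le4t)\le e^{C\sqrt t},\qquad\int_{|z|^2>4t}e^{-|z|^2/(2\kappa)}M(dz)\le e^{-2t/\kappa+C\sqrt t}. \tag{4}$$

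Define $\tau_\nu$ by $F_\nu(\tau_\nu)=\varepsilon$. By (3),

$$L/2-C\le\tau_\nu\le\kappa L/2. \tag{5}$$

Finally, let $r_\nu(x)=\mathbb P(V^\top x>D)$ and $t(x)=D^2/(4x^\top\Sigma x)$, with $t(0)=\infty$.

The next assumption is needed only for the lower bounds.

**Assumption 2.** Every row of player 1 has $w_u/w_l=\kappa$. The payoff $p_1$ extends to a $C^1$ function near the origin, and $g=\nabla_{x^1}p_1(0)$ satisfies $g^\top y>0$ for some $y\in S^1$.

**Lemma 1.** *Fix $\eta\in(0,1)$. For small $\varepsilon$, uniformly in the mixing laws and in $x$:*

*(a) if $t(x)\le(1-\eta)\tau_\nu$, then $r_\nu(x)>\varepsilon$;*

*(b) if $t(x)\ge(1+\eta)\tau_\nu$, then $r_\nu(x)=o(\varepsilon)$;*

*(c) every set $S^i_{\boldsymbol\nu}(\varepsilon)$ is convex and compact, and contains $0$.*

*Proof.* We have $r_\nu(0)=0$. Let $x\ne0$. Given $W=w$, the violation probability is $1-\Phi(2\sqrt{t(x)/w}+O(1))$, where $\Phi$ is the standard normal distribution function. Its logarithm is $-(1+s)t(x)+O(1+\sqrt{t(x)})$. Hence

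$$|\log r_\nu(x)-\log F_\nu(t(x))|\le C\big(1+\sqrt{t(x)}\big),$$

and (a) and (b) follow from (3) and (5).

The convexity in (c) is Lemma 5 of Nguyen et al. (2023). We include a short radial proof, in the spirit of van Ackooij and Malick (2019), which also covers Section 4. Let $f$ be the Lebesgue density of $V$. There is $R_0$ such that $R^{d+1}f(Ru)$ decreases on $R\ge R_0$ for all unit vectors $u$ and all $\nu$, because this holds uniformly for the Gaussian components. Write

$$r_\nu(x)=\int_{|u|=1}J_u(u^\top x)\,du,\qquad J_u(v)=\mathbf 1_{v>0}\int_{D/v}^\infty R^{d-1}f(Ru)\,dR.$$

For $v>0$, $J_u'(v)=D^{-1}R^{d+1}f(Ru)$ at $R=D/v$. So $J_u$ is convex on $(-\infty,D/R_0]$, and $r_\nu$ is convex on the ball $|x|\le D/R_0$. By (a), feasible strategies lie in this ball for small $\varepsilon$. Constraint (1) bounds the sum over the rows of the functions $-\log(1-r_\nu)$, which are continuous and convex there. $\square$

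For $\kappa<2$, with $\ell$ as in (2), define

$$\sigma(ds)=\frac1\pi\sqrt{\frac{s^2-\ell^2}{1-s^2}}\,\mathbf 1_{(\ell,1)}(s)\,ds,\qquad U(z)=\int\log\left|\frac{z+s}{z-s}\right|\sigma(ds),\qquad h(z)=\operatorname{Re}z-U(z).$$

The potential $U$ is continuous on $\mathbb C$, since the density of $\sigma$ is in $L^{3/2}$. It vanishes on the imaginary axis and at infinity. The identity $|z+s|^2/|z-s|^2=1+4s\operatorname{Re}z/|z-s|^2$ shows that

$$0<U(v+\mathrm iy)\le U(v),\qquad v>0,\ y\in\mathbb R. \tag{6}$$

**Lemma 2.** *Let $\kappa<2$ and $q(s)=\sqrt{(\ell^2-s^2)/(1-s^2)}$.*

*(a) For $s\in[0,1]$, $h(s)=\int_0^{\min(s,\ell)}q$. In particular, $h(a)=I-c$, $h=I$ on $[\ell,1]$, and on $[a,1]$*

$$I-c\le h(s)\le I,\qquad U(s)\le(1-I)s. \tag{7}$$

*(b) Let $\eta>0$, and let $\Gamma$ be a compact subset of the open right half-plane disjoint from $[\ell,1]$. For all large $\tau$ there is a real rational function $B$ such that*

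$$\big|\log|B|+\tau U\big|\le\eta\tau\quad\text{on }[a,1]\cup\Gamma.$$

*Moreover, $B>0$ on $\mathbb R$, $|B|=1$ on $\mathrm i\mathbb R\cup\{\infty\}$, the poles of $B$ have negative real part, and its zeros are within distance $\eta$ of $[\ell,1]$.*

*Proof.* (a) For $0<v<\ell$, the substitution $y=s^2$ gives

$$U'(v)=\frac1\pi\int_{\ell^2}^1\left(1-\frac{\ell^2-v^2}{y-v^2}\right)\frac{dy}{\sqrt{(y-\ell^2)(1-y)}}=1-q(v).$$

By analytic continuation, $h(z)=\operatorname{Re}\int_0^zq$ in the open first quadrant. The boundary values of $q$ on $(\ell,1)$ are purely imaginary, so $h$ is constant on $[\ell,1]$. Since $q$ decreases to $0$ on $[0,\ell]$, the function $h$ is nondecreasing and concave on $[0,1]$. Thus $h(s)\ge Is$, and (7) follows.

(b) Put $U_\xi(z)=\frac12[U(z+\mathrm i\xi)+U(z-\mathrm i\xi)]$. Choose $\xi\in(0,\eta)$ so small that $|U_\xi-U|\le\eta/2$ on $[a,1]\cup\Gamma$ and the segments $[\ell,1]\pm\mathrm i\xi$ miss $\Gamma$. Choose finitely many points $s_j\in[\ell,1]$, depending on $\tau$, such that $\frac2\tau\sum_j\delta_{s_j}\to\sigma$ weakly. Set

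$$B(z)=\prod_j\frac{(z-s_j)^2+\xi^2}{(z+s_j)^2+\xi^2}.$$

The logarithm of the modulus of a factor is jointly continuous in $z\in[a,1]\cup\Gamma$ and $s_j\in[\ell,1]$. Therefore $-\tau^{-1}\log|B|\to U_\xi$ uniformly on $[a,1]\cup\Gamma$. The other properties are immediate. $\square$

The next two lemmas bound how much two close densities can differ far in the tail.

**Lemma 3.** *Let $\kappa^{-1/2}<\rho<1$ and $\eta>0$. There is $\tau_0$ such that, for all $\tau\ge\tau_0$ and $F,G\in\mathcal L$,*

$$G(\tau/\rho^2)\le e^{\eta\tau}\big[F(\tau)+e^{-2I\tau}\Delta(F,G)^2\big].$$

*Proof.* Write $\Delta=\Delta(F,G)$ and let $Q$ be the expression in brackets. By (3), $G(\tau/\rho^2)\le e^{-c\tau}G(\tau)$. It therefore suffices to prove $G(\tau)\le Ce^{(c+C\eta)\tau}Q$ for all small $\eta$, with $C$ independent of $\eta$.

*Case 1: $\kappa\ge2$.* Let $t_1=(1-I)\tau$. Integrating $G\le2F+2(\sqrt F-\sqrt G)^2$ over $[t_1,t_1+1]$ and using (3) gives

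$$e^{-2}G(t_1)\le2F(t_1)+2\Delta^2\le2e^{2I\tau}Q.$$

Hence $G(\tau)\le e^{-(1+a)I\tau}G(t_1)\le2e^2e^{c\tau}Q$.

*Case 2: $\kappa<2$.* Take $B$ from Lemma 2(b) with $\Gamma=\emptyset$. The function $\Psi(z)=B(z)/(1+z)^2$ is the Laplace transform of a real function $\psi$ on $[0,\infty)$. Fourier inversion and Plancherel's theorem give $\|\psi\|_\infty\le1$ and $\|\psi\|_2\le1$. For $s\in[a,1]$,

$$\tfrac14e^{-\tau(U(s)+\eta)}\le\Psi(s)\le e^{-\tau(U(s)-\eta)}.$$

Let $t_1=(1-I+2\eta/a)\tau$, with $\eta$ so small that $t_1\le\tau$. By (7),

$$\int_{t_1}^\infty|\psi(t)|e^{-st}dt\le a^{-1}e^{-st_1}\le a^{-1}e^{-\tau(U(s)+2\eta)}.$$

Consequently, for large $\tau$ and all $s\in[a,1]$,

$$e^{(I-c-2\eta)\tau}\le e^{s\tau}\int_0^{t_1}\psi(t)e^{-st}dt\le e^{(I+2\eta)\tau}.$$

Put $\Lambda(F)=\int_0^{t_1}\psi(t)e^tF(t)\,dt$. Multiplying the last display by $e^{-s\tau}$ and integrating against $m_G$ and $m_F$, we get

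$$\Lambda(G)\ge e^{(1+I-c-2\eta)\tau}G(\tau),\qquad\Lambda(F)\le e^{(1+I+2\eta)\tau}F(\tau). \tag{8}$$

We have $|G-F|\le2\sqrt F\,|\sqrt G-\sqrt F|+(\sqrt G-\sqrt F)^2$, and $e^t\sqrt{F(t)}$ is nondecreasing by (3). The Cauchy–Schwarz inequality then gives

$$|\Lambda(G)-\Lambda(F)|\le2e^\tau\sqrt{F(\tau)}\,\Delta+e^{t_1}\Delta^2\le2e^{(1+I+2\eta/a)\tau}Q.$$

Together with (8), this yields $G(\tau)\le3e^{(c+2\eta+2\eta/a)\tau}Q$. $\square$

**Lemma 4.** *Let $I=1-\theta(\kappa,1)$ and $\eta>0$. There is $\tau_0$ such that, for all $\tau\ge\tau_0$ and $F,G\in\mathcal L$,*

$$\big|\sqrt{F(\tau)}-\sqrt{G(\tau)}\big|\le\eta\big(\sqrt{F(\tau)}+\sqrt{G(\tau)}\big)+e^{-(I-\eta)\tau}\Delta(F,G).$$

*Proof.* It suffices to find $\psi$ such that

$$\|\psi\|_2\le e^{-(I-\eta)\tau},\qquad\left|e^{s\tau}\int_0^\tau\psi(t)e^{-st}dt-1\right|\le\eta\quad\text{for }s\in[a,1]. \tag{9}$$

Indeed, $\int_0^\tau\psi(t)e^{t-\tau}F(t)\,dt$ is then within $\eta F(\tau)$ of $F(\tau)$, and likewise for $G$. By (3) and Cauchy–Schwarz, the two integrals differ by at most $\|\psi\|_2\,\Delta(F,G)\,(\sqrt{F(\tau)}+\sqrt{G(\tau)})$. Dividing the resulting bound on $|F(\tau)-G(\tau)|$ by $\sqrt{F(\tau)}+\sqrt{G(\tau)}$ gives the claim.

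*Case 1: $\kappa\ge2$.* Here $I=0$, and $\psi=\tau\mathbf 1_{[\tau-1/\tau,\tau]}$ satisfies (9).

*Case 2: $\kappa<2$.* Here $\ell=a$. Fix $0<\beta<\min(\eta,I)$ and let $h_\beta(z)=\operatorname{Re}z-(1+\beta)U(z)$. By Lemma 2(a), the maximum of $h_\beta$ on $[a,1]$ is $h_\beta(a)\ge I-\beta$, and the left derivative at $a$ is $-\beta$. So there is $v\in(0,a)$ with

$$3\delta:=h_\beta(v)-h_\beta(a)>0.$$

Let $\Gamma$ be the positively oriented boundary of $\{\operatorname{Re}z\ge v,\ |z-v|\le R\}$, with $R\ge2$ so large that $U\le U(v)$ on the arc. By (6), $h_\beta\ge h_\beta(v)$ on $\Gamma$.

Apply Lemma 2(b) with $(1+\beta)\tau$ in place of $\tau$ and a sufficiently small tolerance. The zeros of $B$ lie inside $\Gamma$, and $f(z)=e^{-\tau z}/B(z)$ satisfies

$$|f|\le e^{-\tau(h_\beta(a)+2\delta)}\ \text{ on }\Gamma,\qquad|f|\ge e^{-\tau(h_\beta(a)+\delta)}\ \text{ on }[a,1].$$

We now use the Hermite–Walsh interpolation argument. Let $\Pi$ be the sum of the principal parts of $f$ at the zeros of $B$. The integral $\frac1{2\pi\mathrm i}\int_\Gamma\frac{f(\zeta)}{\zeta-z}d\zeta$ equals $f(z)-\Pi(z)$ inside $\Gamma$ and $-\Pi(z)$ outside.

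The rational function $\Psi=B\Pi$ vanishes at infinity and has all its poles in the open left half-plane. It is therefore the Laplace transform of some $\psi\in L^2(0,\infty)$. The outside formula gives $|\Psi(\mathrm iy)|\le Ce^{-(I-\beta)\tau}/(1+|y|)$, so $\|\psi\|_2\le Ce^{-(I-\beta)\tau}$. The inside formula gives

$$|1-e^{s\tau}\Psi(s)|=\frac{|f(s)-\Pi(s)|}{|f(s)|}\le Ce^{-\delta\tau},\qquad s\in[a,1].$$

Finally, $e^{s\tau}\int_\tau^\infty|\psi(t)|e^{-st}dt\le\|\psi\|_2/\sqrt{2a}\to0$. This proves (9). $\square$

We next construct the pair of laws behind the lower bound. The squared Hellinger distance of two densities is $\int(\sqrt{f_0}-\sqrt{f_1})^2$.

**Lemma 5.** *Let $w_u/w_l=\kappa$ and $\kappa^{-1/2}<\rho<1$. For all large $\tau$ there are admissible laws $\nu_0,\nu_1$ such that*

$$F_{\nu_0}(\tau)\le Ce^{-2\tau},\qquad F_{\nu_1}(\tau/\rho^2)\ge C^{-1}e^{-2\tau},$$

*and the two laws of $V$ have squared Hellinger distance at most $e^{-2\theta\tau+C\sqrt\tau}$.*

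*Proof.* We construct a signed measure $\omega=\omega_+-\omega_-$ on $[a,1]$, of total variation at most $C$, such that

$$\omega(\{a\})\ge\tfrac12e^{-(1-a-c)\tau},\qquad\int e^{-(1+s)\tau}\omega_-(ds)\le Ce^{-2\tau}. \tag{10}$$

Let $F_0,F_1\in\mathcal L$ correspond to $m_0=\delta_1+\omega_-$ and $m_1=\delta_1+\omega_+$. We also require

$$\sup_{t\ge0}\big(\sqrt{F_1(t)}-\sqrt{F_0(t)}\big)^2\le Ce^{-2\theta\tau}. \tag{11}$$

Since $F_0(t)\ge e^{-2t}$, the square in (11) is bounded both by $e^{2t}(F_1-F_0)^2$ and by $|F_1-F_0|$.

*Case 1: $\kappa\ge2$.* Take $\omega=p\,\delta_a$ with $p=e^{-(1-a-c)\tau}=e^{-(1-a)\theta\tau}$. Then (10) holds, and the two bounds are $p^2e^{-2at}$ and $pe^{-(1+a)t}$. The first is nondecreasing because $a\le0$, and the second is decreasing. Both equal $e^{-2\theta\tau}$ at $t=\theta\tau$, which gives (11).

*Case 2: $\kappa<2$.* Now $0<a<\ell<1$. By (3), a bounded change of $\tau$ only affects the constants in the lemma. We may thus assume that $\tau\sigma([\ell,1])$ is an even integer. With the principal logarithm, define

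$$A(z)=\exp\left(\tau\int\log\frac{z+s}{z-s}\,\sigma(ds)\right),\qquad z\notin[-1,1].$$

Then $|A|=e^{\tau U}$. The boundary values of $A$ at $s\in(-\ell,1)$ from above and below are $e^{\tau U(s)\mp\mathrm i\pi\tau\sigma([s,1])}$. They agree on $(-\ell,\ell)$, so $A$ extends holomorphically across this interval, with $A(a)=e^{\tau U(a)}$.

For $t\ge0$ consider

$$Y(t)=\frac1{2\pi\mathrm i}\oint\frac{e^{-tz}A(z)}{(z-a)(z+1)}\,dz,$$

along a positively oriented curve surrounding $[a,1]$ in the right half-plane. The integrand is $O(|z|^{-2})$ in that half-plane, so the curve can be moved to the imaginary axis. There $|A|=1$, and hence $|Y(t)|\le C$ uniformly in $t$ and $\tau$.

Shrinking the curve onto the pole $a$ and the cut $[\ell,1]$ instead gives $e^{-\theta\tau}Y(t)=\int e^{-st}\omega(ds)$, where

$$\omega(ds)=\frac{e^{-(1-a-c)\tau}}{1+a}\,\delta_a(ds)+\frac{e^{-(1-s)\tau}\sin\big(\pi\tau\sigma([s,1])\big)}{\pi(s-a)(s+1)}\,\mathbf 1_{(\ell,1)}(s)\,ds.$$

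Here we used Lemma 2(a), which gives $U(a)-\theta=a+c-1$ and $U(s)-\theta=s-1$ on $[\ell,1]$. This measure has bounded total variation and satisfies (10). Moreover, $|F_1(t)-F_0(t)|=e^{-t-\theta\tau}|Y(t)|$, which gives (11).

In both cases, let $\nu_j(ds)=m_j(ds)/(z_j\chi(s))$, where the normalizing constants $z_j$ lie in $[1,C]$. Then $F_{\nu_j}=F_j/z_j$. The two tail bounds follow from (10) and the identity $(1+a)/\rho^2=1+a+c$.

For the Hellinger bound, use (11) on $\{|z|^2\le4\kappa\tau\}$ and $F_j(t)\le Ce^{-2t/\kappa}$ outside this ball. By (4) and $\theta\le1$,

$$\int\big(\sqrt{F_1}-\sqrt{F_0}\big)^2(|z|^2/4)\,M(dz)\le e^{-2\theta\tau+C\sqrt\tau}.$$

Normalization projects the two square roots onto the unit ball of $L^2(M)$, so it does not increase their distance.

It remains to make the laws admissible. Admissible laws are weakly dense among laws on $[a,1]$. Under weak convergence $F_\nu$ converges pointwise, and the densities of $V$ converge in $L^1$ by Scheffé's lemma. A sufficiently close approximation therefore preserves all three bounds, with a larger $C$. $\square$

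For estimation we use the smoothed function $\bar F_\nu(t)=L\int_{t+1}^{t+1+1/L}F_\nu$. It belongs to $\mathcal L$, and by (3),

$$e^{-2/L}F_\nu(t+1)\le\bar F_\nu(t)\le F_\nu(t+1). \tag{12}$$

**Lemma 6.** *Let $1\le N\le\varepsilon^{-2}$. From $N$ observations of a row one can select a nonempty set $\mathcal C$ of admissible laws, out of a fixed finite list, with two properties. It contains the true law with probability at least $1-CL^{-1/2}$, and*

$$\Delta(\bar F_{\nu'},\bar F_{\nu''})^2\le36L^3/N,\qquad\forall\,\nu',\nu''\in\mathcal C.$$

*Proof.* The variable $T=|X|^2/4$ has density $F_\nu\varphi$, where $\varphi$ is the known density of the image of $M$. Spherical averages of $e^{b^\top z}$ are at least $1$, so $\varphi(t)\ge C^{-1}t^{-1/2}$ for $t\ge1$. Define

$$\hat F(t)=\frac LN\sum_{j=1}^N\frac{\mathbf 1\{t+1\le T_j\le t+1+1/L\}}{\varphi(T_j)},\qquad0\le t\le\kappa L,$$

and $\hat F(t)=0$ for $t>\kappa L$.

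On $[0,\kappa L]$, $\hat F(t)$ has mean $\bar F_\nu(t)$ and variance at most $CL^{3/2}\bar F_\nu(t)/N$. Also $\int_{\kappa L}^\infty\bar F_\nu\le C\varepsilon^2\le C/N$. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/v$, we obtain $\mathbb E\,\Delta(\hat F,\bar F_\nu)^2\le CL^{5/2}/N$. Put $\delta^2=L^3/N$. By Markov's inequality, $\Delta(\hat F,\bar F_\nu)\le\delta$ with the stated probability.

The functions $\sqrt{\bar F_\nu}$ are uniformly Lipschitz and bounded by $e^{-t/\kappa}$. Hence the family $\{\bar F_\nu\}$ contains a finite $\delta$-net for $\Delta$. Select the first net point nearest to $\hat F$. Let $\mathcal C$ consist of the admissible $\nu'$ with $\bar F_{\nu'}$ within $3\delta$ of that point. The triangle inequality gives both properties. $\square$

Lemma 5 is the counterpart of Lemma 3: its two laws differ enough in the tail to change the size of the feasible set by the factor $\rho$. The two cases arise because, for $\kappa\ge2$, the widest Gaussian component has infinite $\chi^2$-divergence from the narrowest. One rare wide component is then already extremal. For $\kappa<2$, that component must be concealed by the oscillating part of $\omega$. Brown and Grabovsky (2024) study a different regime, with $L^2$ data on a fixed interval, unrestricted decay rates and a fixed extrapolation point. Here the point tends to infinity and the error is measured relative to the function value.

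**Theorem 1.** *Consider an $n$ player CCG satisfying Assumptions 1 and 2. As $\varepsilon\to0$, the following hold.*

1. *If $0<\rho<\kappa^{-1/2}$, then $N_\rho(\varepsilon)=0$ for all small $\varepsilon$.*
2. *If $\kappa^{-1/2}<\rho<1$, then $N_\rho(\varepsilon)=\varepsilon^{-\theta(\kappa,\rho)+o(1)}$.*
3. *If $0<\lambda<1$, then $N^{\rm cal}_\lambda(\varepsilon)=\varepsilon^{-\theta(\kappa,1)+o(1)}$.*

*Statement 1 and the upper bounds require only Assumption 1.*

*Proof.* For the upper bounds, form the set $\mathcal C$ of Lemma 6 for each row. Let $\hat S^i$ be the intersection of the sets $S^i_{\boldsymbol\nu'}(\varepsilon)$ over all $\boldsymbol\nu'$ whose components lie in these sets. By Lemma 1(c), $\hat S^i$ is convex and compact, and contains $0$.

A game with nonempty convex compact strategy sets and continuous payoffs, each concave in the player's own strategy, has a Nash equilibrium (Rosen, 1965). The rule returns an equilibrium $\hat x$ for the sets $\hat S^i$, fixed in advance for each of the finitely many outcomes. With probability $1-o(1)$, every true law lies in its set $\mathcal C$. We work on this event, on which $\hat S^i\subset S^i_{\boldsymbol\nu}(\varepsilon)$.

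*Upper bound in 2.* Fix $\rho'\in(\rho,1)$, and let $\theta'=\theta(\kappa,\rho')$ and $N=\lceil\varepsilon^{-\theta'}\rceil$. Consider a row with true law $\nu$, and any $\nu'\in\mathcal C$. Apply Lemma 3 with $\rho'$ to $\bar F_\nu$ and $\bar F_{\nu'}$ at $\tau=\tau_\nu$. By (3), (5) and (12),

$$F_{\nu'}(\tau_\nu/\rho'^2)\le e^{o(L)}\big(\varepsilon+\varepsilon^{1-\theta'}\varepsilon^{\theta'}\big)=\varepsilon^{1-o(1)}.$$

Hence, by (3),

$$\tau_{\nu'}\le(1+o(1))\,\tau_\nu/\rho'^2. \tag{13}$$

Let $y\in S^i_{\boldsymbol\nu}(\varepsilon)$. Lemma 1(a) gives $t(y)\ge(1-o(1))\tau_\nu$ for each row of player $i$. Thus $t(\rho y)=t(y)/\rho^2\ge(1+\eta)\tau_{\nu'}$ for a fixed $\eta>0$. By Lemma 1(b) and the union bound, $\rho y\in\hat S^i$. Concavity now gives

$$p_i(\hat x)\ge p_i(\rho y,\hat x^{-i})\ge\rho\,p_i(y,\hat x^{-i})+(1-\rho)\,p_i(0,\hat x^{-i}).$$

So $\hat x$ is a $\rho$-equilibrium. Letting $\rho'\downarrow\rho$ gives the bound.

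*Statement 1.* Take no observations, and let $\mathcal C$ contain all admissible laws. By (5), (13) holds with $\rho'=\kappa^{-1/2}>\rho$, and the same argument applies.

*Upper bound in 3.* Fix $\delta\in(0,1)$, and let $\theta=\theta(\kappa,1)$, $I=1-\theta$ and $N=\lceil\varepsilon^{-\theta-\delta}\rceil$. For $(1-\delta/4)L/2\le t\le\kappa L$ and $\nu'\in\mathcal C$,

$$e^{-2It}\Delta(\bar F_\nu,\bar F_{\nu'})^2\le\varepsilon^{1+3\delta/4-o(1)}.$$

Apply Lemma 4 at $t-1$, with arbitrarily small $\eta$. Using (12) and $(u+v)^2\le(1+1/L)u^2+(1+L)v^2$, we obtain, uniformly in this range,

$$F_{\nu'}(t)\le(1+o(1))F_\nu(t)+\varepsilon^{1+\delta/2}. \tag{14}$$

Suppose $y\ne0$ and $r_\nu(y)\le\varepsilon$. The violation event is $\{u^\top X>2\sqrt{t(y)}+O(1)\}$ for a unit vector $u$. By Lemma 1(a) and (5), it is contained in $\{|X|^2/4\ge(1-\delta/4)L/2\}$. Integrate (14) over its part with $|X|^2/4\le\kappa L$, and bound the error term and the remaining part by (4). This gives

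$$r_{\nu'}(y)\le r_\nu(y)+o(\varepsilon).$$

The joint risk is nondecreasing and $1$-Lipschitz in each row risk. Therefore $S^i_{\boldsymbol\nu}(\lambda\varepsilon)\subset\hat S^i$, and $\hat x$ is a $\lambda$-calibrated equilibrium. Let $\delta\downarrow0$.

*Lower bounds.* For statement 3, put $\rho=1$ in what follows. Fix $\rho'\in(\kappa^{-1/2},\rho)$. Apply Lemma 5 with $\rho'$ and $\tau=L/2$ to every row of player 1, and fix any admissible laws for the other rows. This defines two families $\boldsymbol\nu_0$ and $\boldsymbol\nu_1$. By (3), each row of player 1 has

$$\tau_{\nu_0}\le L/2+C,\qquad\tau_{\nu_1}\ge L/(2\rho'^2)-C.$$

With the rescaled matrices, define the norm $\|y\|_*=\max_k\sqrt{y^\top\Sigma^{1,k}y}/D^{1,k}$, and put $e_L=(2L)^{-1/2}$. For fixed $\eta\in(0,1)$ and $\lambda\in(0,1]$, and small $\varepsilon$, Lemma 1 gives

$$\{y\in S^1:\|y\|_*\le(1-\eta)e_L\}\subset S^1_{\boldsymbol\nu_0}(\lambda\varepsilon),\qquad S^1_{\boldsymbol\nu_1}(\varepsilon)\subset\{y:\|y\|_*\le(1+\eta)\rho'e_L\}. \tag{15}$$

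The function $v(r)=\max\{g^\top y:y\in S^1,\ \|y\|_*\le r\}$ is concave, with $v(0)=0$ and $0<v(r)\le Cr$ for $r>0$. Hence $v(r)/r\to v_0\in(0,\infty)$ as $r\downarrow0$. Feasible profiles tend uniformly to $0$ by Lemma 1(a). On them, Assumption 2 gives

$$p_1(y,x^{-1})-p_1(0,x^{-1})=g^\top y+o(\|y\|_*).$$

By (15), any profile feasible under $\boldsymbol\nu_1$ gives player 1 a gain $p_1(x)-p_1(0,x^{-1})$ of at most $(\rho'+o(1))v_0e_L$. Any correct output under $\boldsymbol\nu_0$ gives a gain of at least $(\rho-o(1))v_0e_L$. For small $\varepsilon$, no output is correct under both families.

A successful rule therefore forces the two sample distributions to have total variation distance at least $1/3$. Total variation is at most the Hellinger distance, and the squared Hellinger distance is subadditive over independent observations. By Lemma 5,

$$\tfrac19\le NK_1\,\varepsilon^{\theta(\kappa,\rho')}e^{C\sqrt L}.$$

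Letting $\rho'\uparrow\rho$ completes the proof. $\square$

The hard laws in this proof depend on $\varepsilon$. Theorem 1 is therefore consistent with results for a fixed distribution, such as those of Choi et al. (2026). It shows that no method with a smaller sample exponent can meet Definition 1 uniformly over the admissible laws.

## 4. Two competing firms in a financial market

Consider the investment game of Nguyen et al. (2023), with the minimum investments set to zero. Firm $i\in\{1,2\}$ invests $x^i_k\ge0$ in portfolio $k$, subject to a positive total budget. With probability $1-\varepsilon$, its losses in all portfolios must stay below given positive levels. We use the payoffs of their numerical study,

$$p_i(x)=-\sum_k(\mu^{i,k})^\top x_k^i-\sum_k(x_k^1+x_k^2)^\top\Omega_k^i(x_k^1+x_k^2),$$

where the matrices $\Omega^i_k$ are positive semidefinite.

Each row now acts on one block $x^i_k$. The proofs apply with $r_\nu$ and $t(\cdot)$ evaluated on that block. Since the blocks cover all coordinates, $\|\cdot\|_*$ remains a norm and feasible profiles still tend to $0$. The payoff condition in Assumption 2 holds as soon as some $\mu^{1,k}$ has a negative entry.

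The widest mixing interval allowed in their study is $[0.9,1.1]$. If every row has this interval, then $\kappa=11/9$, and any fraction $\rho<3/\sqrt{11}\approx0.905$ is attainable without data at small risk. Evaluating Definition 3 gives the following exponents, rounded to two decimals.

| Requirement | $\kappa=11/9$ | $\kappa=2$ |
|---|---|---|
| $0.95$-equilibrium | 0.26 | 0.89 |
| $0.99$-equilibrium | 0.54 | 0.98 |
| $\lambda$-calibrated equilibrium | 0.66 | 1 |

These are limiting exponents as $\varepsilon\to0$. They do not give sample sizes at a fixed confidence level such as $0.96$.

## 5. Conclusion

Under Assumptions 1 and 2, we found the exact worst-case exponent of the number of observations that replaces knowledge of the mixing laws in the game of Nguyen et al. (2023). It depends only on the support ratio and the required accuracy. For calibrated equilibria, a polynomial saving over $1/\varepsilon$ observations is possible if and only if the ratio is below $2$. The lower bounds remain valid when $\mu$, $\gamma$ and $\Sigma$ are also unknown. We have not proved matching upper bounds in that case, nor studied the running time of the rule.
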